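# The Fletcher–Reeves method in the boundary case $\sigma_1+\sigma_2=1$

Claude

*Autonomous unpublished manuscript*

For functions that are bounded below and have Lipschitz continuous gradients, the Fletcher–Reeves (FR) method is known to converge if the parameters of a generalized Wolfe line search satisfy $\sigma_1+\sigma_2\leqslant1$. We show that equality behaves differently from strict inequality. If $\sigma_1+\sigma_2<1$, a uniformly continuous gradient is enough. If $\sigma_1+\sigma_2=1$ and there are at least five variables, convergence is guaranteed exactly when the modulus of continuity of the gradient satisfies Osgood's condition. For every other modulus, including every Hölder exponent below one, admissible stepsizes can make the method fail on a convex function with bounded level sets. A second difference appears for convex functions with Lipschitz continuous gradients and iterates within a given distance of a minimizer. The worst-case error at the $K$th iterate is bounded by a negative power of $K$ if $\sigma_1+\sigma_2<1$, but in five or more variables it has exact order $1/\log K$ if $\sigma_1+\sigma_2=1$.

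## 1. Introduction

The conjugate gradient method of Fletcher & Reeves (1964) seeks a solution of

$$\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$

by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}\quad(k\geqslant2),\tag{1.3}$$

where $g_k=\nabla f(x_k)$. Dai & Yuan (1996) studied it under the search conditions

$$f(x_k)-f(x_{k+1})\geqslant-\delta\alpha_kg_k^Td_k,\tag{1.4}$$

$$\sigma_1g_k^Td_k\leqslant g_{k+1}^Td_k\leqslant-\sigma_2g_k^Td_k.\tag{1.5}$$

Throughout, $0<\delta<\sigma_1<1$ and $0<\sigma_2\leqslant\infty$. The strong Wolfe conditions are the case $\sigma_1=\sigma_2=\sigma$. Dai and Yuan take $\alpha_k=0$ when $g_k^Td_k=0$. We apply this rule whenever $g_k^Td_k\geqslant0$, so that the method is defined for all parameters. The rule is never invoked when $\sigma_1+\sigma_2\leqslant1$, nor in our examples. The method is said to converge if some $g_k$ vanishes or

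$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.6}$$

Convergence was proved by Zoutendijk (1970) for exact searches and by Al-Baali (1985) for $\sigma<\frac12$. Liu *et al* (1995) added the value $\sigma=\frac12$, at which the sufficient descent condition

$$g_k^Td_k\leqslant-c\|g_k\|^2\quad\text{for all }k\text{ and some }c>0\tag{1.7}$$

can be lost. Dai & Yuan (1996) proved convergence for $\sigma_1+\sigma_2\leqslant1$, and for any finite $\sigma_2$ provided that no direction is uphill. They also showed that uphill directions can occur if $\sigma_1+\sigma_2>1$. Convergence without (1.7) was taken further by Dai (1999) and Dai *et al* (1999), and for vector problems by Lucambio Pérez & Prudente (2026). These results assume that the gradient is Lipschitz continuous, and they suggest that nothing is lost in passing from $\sigma<\frac12$ to $\sigma=\frac12$. Is this so?

We prove that it is not. Let $\omega$ be a modulus of continuity and let $n\geqslant5$. The FR method converges for all admissible stepsizes, on every function that is bounded below and whose gradient has modulus $\omega$, if and only if

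$$\sigma_1+\sigma_2<1\qquad\text{or}\qquad\int_0^1\frac{dr}{\omega(r)}=\infty.\tag{1.8}$$

The second alternative is Osgood's condition from the theory of differential equations. The sufficiency of (1.8) is shown in Section 2. Our main result, in Section 3, is its necessity. The counterexamples are convex and have bounded level sets, and all their search directions are downhill. In Section 4 the same construction shows that, even for convex functions with Lipschitz continuous gradients, the worst-case number of iterations changes from polynomial to exponential in the reciprocal of the accuracy when $\sigma_1+\sigma_2$ reaches one.

The tendency of the FR method to keep its directions nearly orthogonal to the gradient, on which we rely, was noticed by Powell (1977). Das Gupta *et al* (2023) give worst-case bounds for exact searches on strongly convex functions. Convex counterexamples to other methods have been obtained by interpolation by Bolte & Pauwels (2022). Closest in spirit to ours is the example of Liu *et al* (2026) for the DFP method, in which the iterates spiral towards a circle and a Hölder exponent of the Hessian is critical. To our knowledge, no published result separates $\sigma=\frac12$ from $\sigma<\frac12$ as regards the convergence of the FR method.

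## 2. Sufficient conditions

By a *modulus* we mean a continuous, concave, strictly increasing function $\omega$ from $[0,\infty)$ onto itself. Every uniformly continuous map on $\mathbb R^n$ has one.

**Assumptions 2.1** (1) $f$ is differentiable and bounded below on $\mathbb R^n$; (2) for a modulus $\omega$,

$$\|\nabla f(x)-\nabla f(y)\|\leqslant\omega(\|x-y\|)\qquad\text{for all }x,y.\tag{2.1}$$

We suppose that no $g_k$ vanishes, and write

$$f_k=f(x_k),\quad G_k=\|g_k\|^2,\quad p_k=d_k/G_k,\quad a_k=\alpha_kG_k,\quad\rho_k=-g_k^Tp_k,\quad t_k=\|p_k\|^2.$$

The quantities $\rho_k$ and $t_k$ are those of Dai & Yuan (1996). With $p_0=0$, the method becomes

$$p_k=p_{k-1}-g_k/G_k,\qquad x_{k+1}=x_k+a_kp_k.\tag{2.2}$$

Squaring $p_{k-1}=p_k+g_k/G_k$ gives

$$t_k-t_{k-1}=(2\rho_k-1)/G_k.\tag{2.3}$$

Since $\rho_{k+1}=1-g_{k+1}^Tp_k$, conditions (1.4)–(1.5) are equivalent, when $\rho_k>0$, to

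$$f_k-f_{k+1}\geqslant\delta a_k\rho_k,\qquad1-\sigma_2\rho_k\leqslant\rho_{k+1}\leqslant1+\sigma_1\rho_k.\tag{2.4}$$

When $\rho_k\leqslant0$, the zero step gives $\rho_{k+1}=1+\rho_k\leqslant1$. As $\rho_1=1$, induction and (2.3) yield

$$\rho_k<\frac1{1-\sigma_1},\qquad t_k-t_{k-1}\leqslant\frac\gamma{G_k},\qquad\text{where }\gamma=\frac{1+\sigma_1}{1-\sigma_1}.\tag{2.5}$$

If $\sigma_1+\sigma_2\leqslant1$, a second induction yields

$$\rho_k>\underline\rho:=\frac{1-\sigma_1-\sigma_2}{1-\sigma_1}\geqslant0.\tag{2.6}$$

Finally, (2.1) implies $f(x_k-g_k/\|g_k\|)\leqslant f_k-\|g_k\|+\omega(1)$, so

$$\|g_k\|\leqslant\Gamma:=f_1-\inf f+\omega(1).\tag{2.7}$$

The first theorem uses the fact that $-p_k$ is a positive combination of earlier gradients, as in the conjugate subgradient method of Wolfe (1975).

**THEOREM 2.2** If Assumptions 2.1 hold and $\sigma_1+\sigma_2<1$, then the FR method with (1.4)–(1.5) gives (1.6).

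*Proof.* Otherwise $\|g_k\|\geqslant\varepsilon>0$ for all $k$, and (2.5) gives $\|p_k\|\leqslant\sqrt{2\gamma K}/\varepsilon$ for $k\leqslant2K$. Put $r=\omega^{-1}(\varepsilon/2)$. Suppose that $j+m\leqslant2K$ and that $x_{j+1},\dots,x_{j+m}$ lie within distance $r$ of $x_j$. The unit vector $e=g_j/\|g_j\|$ satisfies $e^Tg_l\geqslant\varepsilon/2$ at these points, so

$$\frac{m\varepsilon}{2\Gamma^2}\leqslant e^T(p_j-p_{j+m})\leqslant\frac{2\sqrt{2\gamma K}}\varepsilon.$$

Hence there is a constant $C$ such that any $\lceil C\sqrt K\rceil$ consecutive steps between $x_K$ and $x_{2K}$ have total length at least $r$. For large $K$, the path from $x_K$ to $x_{2K}$ therefore has length at least $c\sqrt K$, with $c>0$ independent of $K$. By (2.4) and (2.6),

$$f_K-f_{2K}\geqslant\delta\underline\rho\sum_{k=K}^{2K-1}\frac{\|x_{k+1}-x_k\|}{\|p_k\|}\geqslant\frac{\delta\underline\rho c\varepsilon}{\sqrt{2\gamma}}>0.$$

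This is impossible, because $f_k$ converges. □

For Lipschitz continuous gradients, the next theorem is a small variant of the results quoted in Section 1.

**THEOREM 2.3** If Assumptions 2.1 hold and $\int_0^1dr/\omega(r)=\infty$, then the FR method with (1.4)–(1.5), and with zero steps when $g_k^Td_k\geqslant0$, gives (1.6) for every $\sigma_2\in(0,\infty]$.

*Proof.* If $\rho_k>0$, then

$$(1-\sigma_1)\rho_k\leqslant(g_{k+1}-g_k)^Tp_k\leqslant\omega(\|x_{k+1}-x_k\|)\sqrt{t_k},$$

and therefore

$$f_k-f_{k+1}\geqslant\frac{\delta\rho_k}{\sqrt{t_k}}\,\omega^{-1}\!\left(\frac{(1-\sigma_1)\rho_k}{\sqrt{t_k}}\right).\tag{2.8}$$

Let $I=\{k:\rho_k\geqslant\frac14\}$, and consider the positive decreasing function $h(t)=t^{-1/2}\omega^{-1}\big((1-\sigma_1)/(4\sqrt t)\big)$. By (2.8), $\sum_{k\in I}h(t_k)<\infty$. For $k\notin I$, relations (2.3) and (2.7) give $t_k\leqslant t_{k-1}-1/(2\Gamma^2)$. Thus $I$ is infinite, and $t_k$ is unbounded.

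Assume that $\|g_k\|\geqslant\varepsilon>0$ for all $k$, and put $b=\gamma/\varepsilon^2$. For each integer $m\geqslant1$, the first $k$ with $t_k>(m-1)b$ belongs to $I$, and it satisfies $t_k\leqslant mb$ by (2.5). These indices are distinct, so $\sum_mh(mb)<\infty$. The integral test and a change of variable show that the left side of

$$\int_0^1\frac{\omega^{-1}(u)}{u^2}\,du=\int_0^{\omega^{-1}(1)}\left(\frac1{\omega(r)}-1\right)dr\tag{2.9}$$

is finite. Identity (2.9) follows from Tonelli's theorem, and its right side is infinite by hypothesis. This is a contradiction. □

## 3. Necessary conditions

In five or more variables, Theorems 2.2 and 2.3 cover every case in which convergence is guaranteed, even if $f$ is required to be convex.

**THEOREM 3.1** Let $n\geqslant5$, $0<\delta<\sigma_1<1$ and $\sigma_1+\sigma_2\geqslant1$. Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. Then there are a convex function $f$ with bounded level sets that satisfies Assumptions 2.1, a starting point, and positive stepsizes satisfying (1.4)–(1.5), such that the FR method has $g_k^Td_k<0$ for all $k$ and

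$$\inf_k\|g_k\|>0,\qquad\inf_kf(x_k)>\min f.$$

The examples of Dai & Yuan (1996) take many steps that are as short as (1.5) allows, and then one step that overshoots. When $\sigma_1+\sigma_2=1$, this pattern cannot make $\rho_k$ negative, but it can make it very small. Condition (1.4) then allows a long step that hardly reduces $f$. We repeat the pattern indefinitely. The short steps turn the search direction, the long steps cover almost all of the distance, and the total reduction of $f$ is too small to reach the minimum. The iterates follow an irrational winding of a shrinking torus, whose turns are far enough apart for the data to admit a convex interpolant.

For triples $(x_i,g_i,f_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, write

$$B_{ij}=f_i-f_j-g_j^T(x_i-x_j),\qquad u_{ij}=\|g_i-g_j\|.\tag{3.1}$$

We use the following result of Azagra *et al* (2018, Theorem 4.11).

**LEMMA 3.2** Let $\omega$ be a modulus and let $M>0$. If a family of triples satisfies

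$$B_{ij}\geqslant M\int_0^{u_{ij}/M}\omega^{-1}(u)\,du\qquad\text{for all }i,j,\tag{3.2}$$

then there is a differentiable convex function $f$ on $\mathbb R^n$ such that $f(x_i)=f_i$, $\nabla f(x_i)=g_i$ and $\|\nabla f(x)-\nabla f(y)\|\leqslant8M\omega(\|x-y\|)$ for all $x,y$.

Next we define the curve. Let $\lambda:[0,\infty)\to[0,1]$ be any nonincreasing function with $\int_0^\infty\lambda\leqslant1$. Fix a smooth probability density $\chi$ on $\mathbb R$ with support in $[0,1]$, and put

$$\Lambda(\tau)=\tau^{-2}+\int_0^1\chi(s)\lambda(\tau-s)\,ds\quad(\tau\geqslant1),\qquad\ell(\theta)=\Lambda(\log\theta).$$

The function $\Lambda$ is nonincreasing and its integral is at most $2$. Moreover, $\Lambda$, $\Lambda'$ and $\Lambda''$ are bounded independently of $\lambda$. Hence, for large $\theta$,

$$\max\{\lambda(\log\theta),(\log\theta)^{-2}\}\leqslant\ell(\theta)\leqslant\frac2{\log\theta-1},\qquad\ell(\theta+1)\geqslant\tfrac12\ell(\theta).\tag{3.3}$$

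Define

$$X(\theta)=(\cos\theta,\sin\theta,\cos\sqrt2\theta,\sin\sqrt2\theta)^T,\qquad R(\theta)=1+\int_\theta^\infty\frac{\ell(s)}s\,ds,\qquad Y=RX.\tag{3.4}$$

Then $1<R\leqslant3$, and $R'$, $R''$ and $R'''$ are $O(1/\theta)$. Let $A=\operatorname{diag}(1,1,2,2)$ and $Q(y)=\frac12y^TAy$. We have $X''=-AX$, $\|X'\|=\sqrt3$, $\|AX\|=\sqrt5$ and $Q(Y)=\frac32R^2$. With $v=Y'/\|Y'\|$, it follows that

$$v'=-AX/\sqrt3+O(1/\theta),\qquad v''=O(1),\qquad(AY)^TY'=O(1/\theta).\tag{3.5}$$

In the next two lemmas, $c$ and $C$ denote positive constants that depend at most on $\sigma_1$ and may change from line to line. The same applies to the constants implied by $O$ and $\asymp$.

**LEMMA 3.3** For all large $\theta$ and all $\Delta>0$, the distance $D=\|Y(\theta+\Delta)-Y(\theta)\|$ satisfies

$$D\geqslant c\,\frac{\min\{\Delta,\theta\}}{\theta\log^2\theta}\qquad\text{and}\qquad D\geqslant c\min\{\Delta,1/\Delta\}.\tag{3.6}$$

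*Proof.* Because $\|X\|^2=2$ and $R\geqslant1$,

$$D^2\geqslant2\big(R(\theta)-R(\theta+\Delta)\big)^2+\|X(\theta+\Delta)-X(\theta)\|^2.$$

The first bound follows from $\ell(s)\geqslant(\log s)^{-2}$. For the second, let $m$ and $m'$ be integers nearest to $\Delta/2\pi$ and $\sqrt2\Delta/2\pi$. Then

$$D\geqslant c\big(|\Delta-2\pi m|+|\sqrt2\Delta-2\pi m'|\big).$$

If $m=0$, this is at least $c\Delta$. Otherwise $2m^2-m'^2$ is a nonzero integer, and so

$$D\geqslant c|\sqrt2m-m'|\geqslant\frac c{\sqrt2m+m'}\geqslant\frac c\Delta.\qquad\square$$

The next lemma contains the construction. It is convenient to number the iterates from a large integer $k_0$.

**LEMMA 3.4** Let $\sigma_1+\sigma_2\geqslant1$. There is an integer $k_0$, depending only on $\sigma_1$, with the following property. For every $\lambda$ as above there are triples $(x_k,g_k,f_k)\in\mathbb R^5\times\mathbb R^5\times\mathbb R$, indexed by the integers $k\geqslant k_0$ and by one further symbol $*$, such that:

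(a) with $p_{k_0-1}=0$ and suitable $a_k>0$, relations (2.2) and (2.4) hold and $\rho_k>0$ for all $k\geqslant k_0$;

(b) $g_*=0$ and $f_*=0$, while $c\leqslant\|g_k\|\leqslant C$, $f_k\geqslant c$ and $\|x_k-x_*\|\leqslant C$ for all $k\geqslant k_0$;

(c) for each pair $i\ne j$, either $B_{ij}\geqslant cu_{ij}^2$, or $i$ and $j$ are integers and $k=\min\{i,j\}$ satisfies

$$u_{ij}\leqslant k^{-1/5},\qquad B_{ij}\geqslant c\lambda(\log k)\,u_{ij}^2.\tag{3.7}$$

*Proof.* We take $k_0$ large enough for finitely many inequalities below to hold. An integer $Z\geqslant k_0$ will be chosen last. Until that point, all constants are independent of $k_0$ and $Z$. The notation $\tilde O(k^{-b})$ means $O(k^{-b}\log^mk)$ for an absolute constant $m$. Put $\kappa=(1+\sigma_1)/2$, so that $\delta<\kappa<1$.

*Step 1: the numbers $\rho_k$.* Let $N(k)=\lceil\log^3k\rceil$. Mark the index $k_0$, and whenever $s$ is marked, mark also $s'=s+N(s)$. We call $[s,s']$ a block. For marked $s$, set

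$$\rho_s=\frac1{N(s)},\qquad\rho_{s+i}=\frac{1-\sigma_1^i}{1-\sigma_1}\quad(1\leqslant i<N(s)).\tag{3.8}$$

These numbers satisfy the second condition in (2.4). Indeed, $\rho_{s+1}=1$, and $\rho_{k+1}=1+\sigma_1\rho_k$ for $s<k<s'-1$. At the end of the block, $\sigma_2\geqslant1-\sigma_1$ gives

$$1-\sigma_2\rho_{s'-1}\leqslant\sigma_1^{N(s)-1}\leqslant1/N(s')=\rho_{s'}\leqslant1.$$

The value of $\rho_{k_0}$ is provisional and will be corrected in Step 6.

*Step 2: directions and gradients.* The fifth coordinate serves only to start the method. Let $q_k=Z\max\{0,1-k/Z^4\}$. For all $j,k\geqslant k_0$,

$$|q_k-q_{k-1}|\leqslant k^{-3/4},\qquad0\leqslant q_{k-1}^2-q_k^2\leqslant1,\qquad|q_j-q_{j-1}|\,q_k\leqslant k^{-1/2}.\tag{3.9}$$

We take $p_k=(m_kv(\theta_k),q_k)$, with $m_{k_0}=\theta_{k_0}=\sqrt{k_0}$. For $k>k_0$, put $G_k=5R(\theta_{k-1})^2\in[5,45]$, and determine $m_k>0$ and $\theta_k>\theta_{k-1}$ from

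$$\|p_k\|^2-\|p_{k-1}\|^2=(2\rho_k-1)/G_k,\qquad\|p_k-p_{k-1}\|^2=1/G_k.\tag{3.10}$$

By the first equation, $m_k^2-m_{k-1}^2$ is bounded. It is at least $1/45$ at unmarked indices and at least $-1/5$ at marked ones. Marked indices are far apart, so $m_k^2\asymp k$ and $m_k-m_{k-1}=O(k^{-1/2})$. The second equation reads

$$m_km_{k-1}\|v(\theta_k)-v(\theta_{k-1})\|^2=1/G_k-(m_k-m_{k-1})^2-(q_k-q_{k-1})^2,$$

and its right side is $\asymp1$. By (3.5), $\|v(\theta+\Delta)-v(\theta)\|\asymp\Delta$ for $0<\Delta\leqslant c$. Hence a smallest solution $\theta_k>\theta_{k-1}$ exists, and it satisfies

$$\theta_k-\theta_{k-1}\asymp k^{-1/2},\qquad\theta_k\asymp m_k\asymp\sqrt k.\tag{3.11}$$

In particular, $\theta_k\leqslant k$.

For $k>k_0$, define $g_k=-G_k(p_k-p_{k-1})$. Equations (3.10) say precisely that $\|g_k\|^2=G_k$ and $-g_k^Tp_k=\rho_k$. By (3.5), (3.9) and (3.11), $g_k$ differs by $O(k^{-1/2})$ from a positive multiple of $(AX(\theta_k),0)$. Comparing norms, and writing $Y_k=Y(\theta_k)$, we find

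$$g_k=(\hat g_k,\zeta_k)=(AY_k,0)+O(k^{-1/2}).\tag{3.12}$$

*Step 3: stepsizes and function values.* Consider a block $[s,s']$, and write $N=N(s)$ and $H=\theta_{s'}-\theta_s\asymp Ns^{-1/2}$. Give each interior index the weight $w_k=\mu$. Choose $w_s$ and $w_{s'}$ so that the quadrature rule with nodes $\theta_k$ and weights $w_k$ integrates affine functions exactly over $[\theta_s,\theta_{s'}]$. These two weights are affine in $\mu$, and they lie in $[H/2-N\mu,H/2]$ when $\mu\geqslant0$. Put $h_k=\|Y'(\theta_k)\|/m_k\asymp k^{-1/2}$, and determine $\mu$ from

$$\kappa\sum_{k=s}^{s'}w_kh_k\rho_k=Q(Y_s)-Q(Y_{s'}).\tag{3.13}$$

By (3.8), the left side is affine in $\mu$, with value $O(1/s)$ at $\mu=0$ and slope $\asymp Ns^{-1/2}$. The right side is $\asymp\ell(\theta_s)N/s$, and $\ell(\theta_s)N\geqslant\log s$. Therefore $\mu\asymp\ell(\theta_s)s^{-1/2}$. Since $\ell(\theta_s)$ is small by (3.3), both end weights lie in $[H/4,H/2]$.

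Let $b_k$ be the total weight given to the index $k$; a marked index other than $k_0$ receives weight from two blocks. Set $a_k=b_kh_k$. Then

$$a_k\asymp\frac{\ell(\theta_k)}k\ \ (k\text{ unmarked}),\qquad a_k\asymp\frac{N(k)}k\ \ (k\text{ marked}),\qquad a_k\rho_k\geqslant\frac{c\,\ell(\theta_k)}k\ \ (\text{all }k).\tag{3.14}$$

Starting from $x_{k_0}=(Y_{k_0},0)$ and the provisional value $f_{k_0}=Q(Y_{k_0})$, define

$$x_{k+1}=x_k+a_kp_k,\qquad f_{k+1}=f_k-\kappa a_k\rho_k.\tag{3.15}$$

Write $x_k=(y_k,z_k)\in\mathbb R^4\times\mathbb R$, so that $y_{k+1}-y_k=b_kY'(\theta_k)$.

Let $s<k\leqslant s'$. By (3.13), $f_k$ lies between $Q(Y_{s'})$ and $Q(Y_s)$, and hence in $[\frac32,\frac{27}2]$. Also

$$y_k=Y_s+E_s+\sum_{l=s}^{k-1}w_lY'(\theta_l),$$

where $E_s$ is the sum of the quadrature errors for $Y'$ on the earlier blocks. Taylor expansion about $\theta_k$ gives

$$f_k=Q(Y_k)+\tilde O(k^{-1}),\qquad y_k=Y_k+\xi_kY'(\theta_k)+e_k,\qquad\xi_k=\tilde O(k^{-1/2}),\tag{3.16}$$

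with $e_k=E_s+O(H^2)$. We put $\xi_{k_0}=0$ and $e_{k_0}=0$.

The weights are positive and $Y'''$ is bounded, so the quadrature error on $[s,s']$ is $O(H^3)=\tilde O(s'^{-3/2})$. Moreover, $|\zeta_j|a_lq_l=\tilde O(l^{-3/2})$ by (3.9) and (3.14). Consequently, for $k_0\leqslant k<k'$ and every $j>k_0$,

$$\begin{aligned}\|e_{k'}-e_k\|+|\zeta_j(z_{k'}-z_k)|&\leqslant\tilde O(k^{-1})+\sum_{l=k}^{k'-1}\tilde O(l^{-3/2})\\&\leqslant\tilde O(k^{-1})\big(1+\min\{\theta_{k'}-\theta_k,\theta_k\}\big).\end{aligned}\tag{3.17}$$

The last inequality follows from (3.11), by comparing the sum both with $\tilde O(k^{-1})\sum l^{-1/2}$ and with the whole tail of the series.

In Steps 4 and 5 we assume that $i\geqslant k_0$ and $j>k_0$, and we put $k=\min\{i,j\}$.

*Step 4: pairs with $|i-j|>k^{1/4}$.* Let $\Delta=|\theta_i-\theta_j|\geqslant ck^{-1/4}$ and $D=\|Y_i-Y_j\|$. Using the second bound in (3.6) if $\Delta\leqslant k^{1/4}$, and the first bound otherwise, we obtain

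$$D\geqslant ck^{-1/4}/\log^2k.\tag{3.18}$$

By (3.18) and the first bound in (3.6), the right side of (3.17), with $k'=\max\{i,j\}$, is $\tilde O(k^{-1/2})D$. By (3.5) and (3.12), both $\hat g_j^TY'(\theta_i)$ and $\hat g_j^TY'(\theta_j)$ are $O(D+k^{-1/2})=O(D)$. Substituting (3.12) and (3.16) in (3.1), we therefore find

$$\begin{aligned}B_{ij}&=Q(Y_i)-Q(Y_j)-(AY_j)^T(Y_i-Y_j)+\tilde O(k^{-1/2})D\\&\geqslant\tfrac12D^2-\tilde O(k^{-1/2})D\geqslant\tfrac14D^2.\end{aligned}$$

If $i>k_0$, then $u_{ij}\leqslant CD$ by (3.12), and the first alternative of (c) holds.

*Step 5: pairs with $0<|i-j|\leqslant k^{1/4}$.* Put $\psi_l=-g_j^Tp_l-\rho_l$, so that $\psi_j=0$. For $k\leqslant l<\max\{i,j\}$, relation (3.12) gives $\|g_j-g_{l+1}\|=O(k^{-1/4})$. Since $\rho_l\geqslant c/\log^3k$ and $1-\sigma_1=2(1-\kappa)$,

$$\psi_{l+1}-\psi_l=\frac{g_j^Tg_{l+1}}{G_{l+1}}+\rho_l-\rho_{l+1}\geqslant(1-\sigma_1)\rho_l-O(k^{-1/4})\geqslant\tfrac32(1-\kappa)\rho_l.$$

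It follows from (3.15) that, for $i>j$,

$$B_{ij}=\sum_{l=j}^{i-1}a_l\big(\psi_l+(1-\kappa)\rho_l\big)\geqslant(1-\kappa)\sum_{l=j}^{i-1}a_l(\rho_j+\dots+\rho_l),$$

and that, for $i<j$,

$$B_{ij}=\sum_{l=i}^{j-1}a_l\big(-\psi_l-(1-\kappa)\rho_l\big)\geqslant\tfrac12(1-\kappa)\sum_{l=i}^{j-1}a_l(\rho_l+\dots+\rho_{j-1}).$$

A term on the right whose bracket has $m$ summands is at least $cm\,\ell(\theta_k)/k$. For $m=1$ this follows from (3.3) and the last bound in (3.14). For $m\geqslant2$ it holds because $a_l\geqslant c\,\ell(\theta_k)/k$ and at least $m/3$ of the summands are not less than one. Hence

$$B_{ij}\geqslant c\,\ell(\theta_k)(i-j)^2/k.$$

If $i>k_0$, then $u_{ij}\leqslant C|i-j|k^{-1/2}\leqslant k^{-1/5}$ by (3.11)–(3.12). As $\ell(\theta_k)\geqslant\lambda(\log k)$, we obtain (3.7).

*Step 6: the minimizer and the starting point.* The sequence $z_k$ is nondecreasing and eventually constant, with final value $z_*$, say. Put $x_*=(0,z_*)$, $g_*=0$ and $f_*=0$. Then $B_{j*}=f_j\geqslant\frac32$. For $j>k_0$, relations (3.12), (3.16) and (3.17) give

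$$B_{*j}=-f_j+\hat g_j^Ty_j-\zeta_j(z_*-z_j)=Q(Y_j)+\tilde O(k_0^{-1/2})\geqslant1.$$

Write $a=a_{k_0}$ and $p=p_{k_0}$, and define $g_{k_0}=-p/\|p\|^2$. Then (2.2) holds with $p_{k_0-1}=0$, and the true value of $\rho_{k_0}$ is $1$. We redefine $f_{k_0}=f_{k_0+1}+\kappa a$ and leave all other data unchanged. Since $\rho_{k_0+1}=1$, property (a) now holds for every $k\geqslant k_0$. The value $f_{k_0}$ has increased by at least $a/4$, so Steps 4 and 5 give $B_{k_0j}\geqslant a/4$ for $j>k_0$.

It remains to bound $B_{ik_0}$ from below. Since the $y_i$ are bounded,

$$B_{ik_0}=f_i-f_{k_0}+\frac{q_{k_0}z_i+O(\sqrt{k_0})}{k_0+q_{k_0}^2},\qquad z_i=\sum_{l=k_0}^{i-1}a_lq_l,\tag{3.19}$$

where the sum extends over all $l\geqslant k_0$ if $i=*$. Let $\kappa'=(1+\kappa)/2$, and consider the numbers $a_l(\kappa'-\kappa\rho_l)$. At a marked index $s$ we have $\rho_s\leqslant1$, so this number is at least $\frac12(1-\kappa)a_s$. By (3.14), the numbers at the interior indices of $[s,s']$ have total absolute value at most $C\ell(\theta_s)a_s\leqslant\frac18(1-\kappa)a_s$. Thus

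$$\sum_{l=k_0}^{i-1}a_l(\kappa'-\kappa\rho_l)\geqslant\tfrac38(1-\kappa)a\qquad(i>k_0).\tag{3.20}$$

Now fix $k_0$. For $l\leqslant Z^3$ we have $Z-1\leqslant q_l\leqslant Z$. If $Z$ is large, then $q_{k_0}q_l/(k_0+q_{k_0}^2)\geqslant\kappa'$ for these $l$, and the term $O(\sqrt{k_0})$ changes (3.19) by at most $\frac14(1-\kappa)a$. By (3.15) and (3.20), it follows that $B_{ik_0}\geqslant\frac18(1-\kappa)a$ for $k_0<i\leqslant Z^3$. For $i>Z^3$ and for $i=*$, the bound on the marked terms in (3.14) gives

$$B_{ik_0}\geqslant-C+\kappa'\sum_{l=k_0}^{Z^3-1}a_l\geqslant-C+c\log(Z^3/k_0)\geqslant1$$

when $Z$ is large.

Because $a\asymp N(k_0)/k_0$, the integer $Z$ can be chosen to depend only on $\sigma_1$. Property (b) follows, since $\|g_{k_0}\|=1/\|p\|$ and $z_*\leqslant Z\sum_{l\leqslant Z^4}a_l$. Every pair that involves $k_0$ or $*$ has $B_{ij}\geqslant c$ and $u_{ij}\leqslant C$, which completes (c). □

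*Proof of Theorem 3.1.* Since $\omega^{-1}$ is convex, $\varphi(u)=\omega^{-1}(u)/u$ is nondecreasing. By (2.9), $\int_0^1\varphi(u)\,du/u<\infty$. Hence $\lambda(\tau)=c_1\varphi(e^{-\tau/5})$ is allowed in Lemma 3.4 if $c_1>0$ is small. We regard the resulting data as lying in $\mathbb R^n$.

In case (3.7) we have $\lambda(\log k)=c_1\varphi(k^{-1/5})\geqslant c_1\varphi(u_{ij})$ whenever $u_{ij}>0$. In the other case we use the boundedness of $\varphi(u_{ij})$. Thus, for some $M\geqslant1$ and all $i,j$,

$$B_{ij}\geqslant\frac{u_{ij}\,\omega^{-1}(u_{ij})}M\geqslant u_{ij}\,\omega^{-1}(u_{ij}/M),$$

which implies (3.2). Lemma 3.2 provides a convex interpolant, whose minimum value is $0$ and is attained at $x_*$.

Let $U$ be a closed ball that contains all the data points, and add $(1+\operatorname{dist}(x,U)^2)^{1/2}-1$ to the interpolant. This convex term preserves the data and makes the level sets bounded. Its gradient is bounded and Lipschitz continuous, so it has a multiple of $\omega$ as a modulus. Finally, multiply the sum by a positive constant so that (2.1) holds. This rescales the stepsizes without changing the iterates. Properties (a) and (b) now give the theorem. □

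Theorems 2.2, 2.3 and 3.1 establish criterion (1.8). For the strong Wolfe conditions, with $\omega$ a multiple of $r^\nu$, they have the following consequence.

**COROLLARY 3.5** Let $n\geqslant5$, $0<\nu<1$ and $0<\delta<\sigma<1$. The FR method converges for all strong Wolfe stepsizes, on every convex function with bounded level sets and a $\nu$-Hölder continuous gradient, if and only if $\sigma<\frac12$.

## 4. Lipschitz continuous gradients

When the gradient is Lipschitz continuous, the boundary case converges, but its rate is different. Let $W(K)$ be the supremum of

$$\frac{f(x_K)-f(x_*)}{Lr^2}$$

over all convex functions $f$ on $\mathbb R^n$ that have an $L$-Lipschitz continuous gradient and a minimizer $x_*$, and over all FR iterates $x_1,\dots,x_K$ that obey (1.4)–(1.5) and lie within distance $r$ of $x_*$.

**THEOREM 4.1** Let $K\geqslant2$. If $\sigma_1+\sigma_2<1$, then

$$W(K)\leqslant2\sqrt\gamma\,K^{-\eta},\qquad\eta=\frac{\delta(1-\sigma_1-\sigma_2)}{2(1+\sigma_1)}.\tag{4.1}$$

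If $\sigma_1+\sigma_2=1$ and $n\geqslant5$, then

$$\frac c{\log K}\leqslant W(K)\leqslant\frac C{\log K},\tag{4.2}$$

where $c,C>0$ depend only on $\delta$ and $\sigma_1$.

*Proof.* For the lower bound, let $T=\log(k_0+K)$. Apply Lemma 3.4 with $\lambda=1/T$ on $[0,T]$ and $\lambda=0$ elsewhere. The first $K$ triples and the triple $*$ satisfy $B_{ij}\geqslant cu_{ij}^2/T$. Lemma 3.2, with the identity as modulus, gives a convex interpolant with $L\leqslant CT\leqslant C'\log K$. By property (b), we may take $r\leqslant C$, and the error at the $K$th iterate is at least $c$.

For the upper bounds, we may scale and translate so that $L=r=1$, $x_*=0$ and $f(x_*)=0$. We may also assume that $f_K>0$. By convexity,

$$0<f_k\leqslant g_k^Tx_k\leqslant\|g_k\|\leqslant1\qquad(k\leqslant K).\tag{4.3}$$

Suppose that $\sigma_1+\sigma_2=1$. Since $f_k$ decreases, (2.5) and (4.3) give $t_k\leqslant\gamma k/f_k^2$. Hence, by (2.8),

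$$\frac1{f_{k+1}}-\frac1{f_k}\geqslant\frac{f_k-f_{k+1}}{f_k^2}\geqslant\frac{\delta(1-\sigma_1)}\gamma\,\frac{\rho_k^2}k.$$

Here $\rho_1=1$, and $\rho_k+\rho_{k+1}\geqslant1$ by (2.4). Summing in pairs, as in Dai & Yuan (1996), we obtain $1/f_K\geqslant c\log K$. This completes (4.2).

Suppose now that $\sigma_1+\sigma_2<1$, so that $\eta=\delta\underline\rho/(2\gamma)\in(0,\frac12)$. Put

$$S_k=\sum_{i=1}^k\frac1{G_i}\geqslant k,\qquad V_k=\frac1{S_k}\sum_{i=1}^k\frac{f_i}{G_i}\geqslant f_k.$$

Relations (2.4)–(2.6) give $t_i\leqslant\gamma S_i$ and $a_it_i\leqslant S_i(f_i-f_{i+1})/(2\eta)$. Summing the increments of $x_i^Tp_i$ by means of (2.2), and then summing by parts, we get

$$S_kV_k\leqslant\sum_{i=1}^k\frac{g_i^Tx_i}{G_i}=-x_k^Tp_k+\sum_{i=1}^{k-1}a_it_i\leqslant\sqrt{\gamma S_k}+\frac{S_k(V_k-f_k)}{2\eta}.$$

Therefore

$$f_k\leqslant(1-2\eta)V_k+2\eta\sqrt\gamma\,S_k^{-1/2}.\tag{4.4}$$

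Assume that $V_kS_k^\eta>2\sqrt\gamma$ for some $k\leqslant K$, and take the first such $k$. Then (4.4) gives $f_k<(1-\eta)V_k$, which excludes $k=1$. By the weighted arithmetic–geometric mean inequality,

$$S_{k-1}V_{k-1}=S_kV_k-(S_k-S_{k-1})f_k\geqslant V_k\big((1-\eta)S_{k-1}+\eta S_k\big)\geqslant V_kS_{k-1}^{1-\eta}S_k^\eta.$$

Thus $V_{k-1}S_{k-1}^\eta>2\sqrt\gamma$, contrary to the choice of $k$. Hence $f_K\leqslant V_K\leqslant2\sqrt\gamma\,K^{-\eta}$. □

In particular, with the strong Wolfe conditions and $n\geqslant5$, the number of iterations needed for accuracy $\varepsilon$ in this setting is polynomial in $Lr^2/\varepsilon$ for each $\sigma<\frac12$. For $\sigma=\frac12$ it can be exponential in $Lr^2/\varepsilon$.

Like the examples of Dai & Yuan (1996), ours concern the stepsizes that (1.4)–(1.5) allow, and a particular line search routine need not select them. We do not claim that the exponent in (4.1) is the best possible, and we leave open whether the convex examples exist in fewer than five variables.
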